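# MMB: Nearly Instance-Optimal Confidence Bounds for Counting Mediators from Independent p-Values with Monotone Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-dimensional mediation study should be able to say how many of its candidates are true mediators, even when it cannot name them. We construct the multiscale mediator bound (MMB), a tuning-free lower confidence bound for the proportion of mediators among $J$ independent candidates. It comes with simultaneous upper bounds for the global false discovery rate (FDR) of all monotone rejection regions. The bounds hold in finite samples when the two p-values of a candidate are independent, have nonincreasing densities, and are uniform for null links.

Our main result is near-optimality at each individual distribution. Suppose the p-values follow a mixture of a bounded number of product densities, and fall below some fixed power of $1/J$ with probability at most $1/J$. No smoothness, minimal proportion or minimal signal strength is required. Then no bound with the same validity, even one designed for that distribution, does better with $o(J/\log^5J)$ candidates than MMB does with $J$. For the FDR, the comparison allows an arbitrarily small fixed relative error. For testing whether any mediator exists, the restriction on the number of components can be dropped. We show that this last statement is false for pathways with three links.

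## 1 Introduction

Genome-wide mediation studies examine many variables that might transmit the effect of an exposure to an outcome. Each candidate has two links, from the exposure and to the outcome, and is a mediator when both are active. The candidates thus fall into four groups, with proportions $\pi_{00},\pi_{01},\pi_{10}$ and $\pi_{11}$. The first three groups form the composite null.

Recent procedures gain power by learning about these groups. Dai et al. [7] and Liu et al. [16] calibrated their tests with estimated null proportions. Ding and Zhu [9] proposed AMDP, which ranks candidates by a two-dimensional local FDR and estimates false discoveries by a signed count over reflected regions. Liu and Lin [15] obtained minimax properties for the bias of a related signed estimator. The error guarantees of these methods are asymptotic. Deng et al. [8] obtained finite-sample FDR control with an unsigned mirror count. However, FDR control does not tell us how many mediators the data can certify, or how low an FDR can be certified for a given region. Even the choice of the threshold $\lambda$ in the proportion estimates is settled in [9] by simulation.

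With one p-value per hypothesis, lower confidence bounds for the non-null proportion were developed by Genovese and Wasserman [13], Meinshausen and Rice [17], Cai et al. [5] and Brennan et al. [4]. Gao and Roquain [12] recently optimized over $\lambda$ while keeping FDR control. With two p-values, Zhao et al. [20] studied optimal detection of dependence between the two sets of signals. Their null hypothesis is independence, which differs from the absence of mediators.

The ideal benchmark is the best valid bound *at the true distribution*. It is governed by the Hellinger distance to models with fewer mediators, in the spirit of Donoho and Liu [11]. Compton and Valiant [6] nearly attained such a benchmark for location estimation, using interval counts, and showed that it can be unattainable in larger classes. Their work is the closest to ours in aim. In our problem one cannot first estimate the distribution and then use the best bound for it. A monotone density can be learned only at rate $J^{-1/3}$ [3], whereas the benchmark concerns distances of order $J^{-1/2}$.

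In this paper we show that the benchmark can nevertheless be attained up to logarithms. All results assume independence and nonincreasing p-value densities. The contributions are as follows.

- MMB gives finite-sample confidence bounds for $\pi_{11}$ and for the global FDR of all monotone regions.
- Under a range condition on the p-values, MMB matches every valid bound for $\pi_{11}$ up to a factor $\log^5J$ in the number of candidates. This holds at every mixture of boundedly many product densities, and at every Gaussian model with effects of order at most $\sqrt{\log J}$. The FDR bounds satisfy the same comparison up to a small relative error.
- For testing $\pi_{11}=0$, the range condition alone suffices. With three links, every test loses a power of $J$ somewhere.
- The main tool is a transfer theorem. Any model that fits the rectangle probabilities can be moved close to the truth in Hellinger distance without creating mediators.

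Section 2 presents the procedure and the theorems. Section 3 works out two Gaussian examples, and Section 4 concludes. All proofs are in the Appendix.

## 2 MMB: a nearly instance-optimal confidence procedure

For exposure $X$, candidate $M_j$ and outcome $Y$, the usual working model is
$$\mathbb E(M_j\mid X)=\alpha_{0j}+\alpha_jX,\qquad \mathbb E(Y\mid M_j,X)=\beta_{0j}+\beta_jM_j+\beta_{1j}X .$$
Candidate $j$ is a mediator if $\alpha_j\beta_j\ne0$. We observe only p-values $p_j=(p_{1j},p_{2j})\in\Omega=(0,1]^2$ for the two links. Throughout, $J\ge3$, the confidence level is $1-\delta\in(0,1)$, and $C$ denotes an absolute constant.

**Assumption 1.** *The candidates are independent and identically distributed. Each draws the states of its two links and a pair of nonincreasing densities on $(0,1]$, the density of a null link being uniform. Its two p-values are then drawn independently from these densities.*

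This is the four-group model of [9], with effects that may vary between candidates and may be dependent across the two links.

### 2.1 The targets under the four-group model

Call $S\subset\Omega$ *monotone* if it has positive area and is closed under decreasing either coordinate. Following [9], its global FDR is
$$\mathrm{gFDR}(S)=\mathbb P(\text{candidate } j \text{ is null}\mid p_j\in S).$$
The optimal local FDR regions of [9] are monotone when the mediator density is the product of the two single-link densities.

Let $k_u=u^{-1}\mathbf 1_{(0,u]}$. By Khinchine's theorem, every nonincreasing density on $(0,1]$ is a mixture of the $k_u$. The uniform density is $k_1$. Hence the law $F$ of $p_j$ equals $F_Q$, with density
$$f_Q(x,y)=\int k_u(x)k_v(y)\,dQ(u,v),\tag{1}$$
for some $Q$ in the set $\mathcal Q$ of probability measures on $\Omega$. These are the scale mixtures of uniforms studied in [18]. Put $k_{u,v}(S)=\int_Sk_u(x)k_v(y)\,dx\,dy$, and define
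$$\theta(Q)=Q(u<1,v<1),\qquad \varphi_S(Q)=\frac{\int_{\{u=1\text{ or }v=1\}}k_{u,v}(S)\,dQ}{F_Q(S)}.$$
Null candidates contribute to $Q$ only on $\{u=1\text{ or }v=1\}$. Therefore
$$\theta(Q)\le\pi_{11},\qquad \mathrm{gFDR}(S)\le\varphi_S(Q).\tag{2}$$
Conversely, every $Q\in\mathcal Q$ defines a model under Assumption 1 with equality in (2). Draw $(u,v)$ from $Q$, use the densities $k_u,k_v$, and call a link null when its coordinate is 1.

A possibly randomized statistic $L$ is an *honest lower bound* if $\mathbb P(L\le\pi_{11})\ge1-\delta$ in every model under Assumption 1. Honest upper bounds for $\mathrm{gFDR}(S)$, and level-$\delta$ tests of $\pi_{11}=0$, are defined over the same class.

### 2.2 The confidence bounds

A rectangle is a product of two intervals, each with or without its endpoints. For finite measures $F,G$ on $\Omega$, with densities $f,g$ where needed, let
$$d(F,G)=\sup_{R\text{ rectangle}}\big|\sqrt{F(R)}-\sqrt{G(R)}\big|,\qquad d_H(F,G)=\|\sqrt f-\sqrt g\|_2 .$$
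Then $d\le d_H\le\|f-g\|_1^{1/2}$. MMB applies the neighborhood principle of Donoho [10] with the distance $d$.

**Algorithm 1** (MMB).

1. Form the empirical law $\widehat F$ of $p_1,\dots,p_J$, and set $r=\{2+\sqrt{\log(2J^5/\delta)}\}/\sqrt J$.
2. Let $\mathcal C=\{Q'\in\mathcal Q:d(\widehat F,F_{Q'})\le r\}$.
3. Report $\widehat L=\inf_{\mathcal C}\theta$ and $\widehat B(S)=\sup_{\mathcal C}\varphi_S$. If $\mathcal C$ is empty, report 0 and 1.

**Theorem 1.** *Under Assumption 1, $\mathbb P(Q\in\mathcal C)\ge1-\delta/J$. On this event, $\widehat L\le\pi_{11}$ and $\mathrm{gFDR}(S)\le\widehat B(S)$ for all monotone $S$. When $\mathcal C$ is nonempty, $\widehat L$ is attained and is the value of a linear program with $O(J^2)$ variables and $O(J^4)$ constraints.*

**Remark 1.** The proof also covers independent candidates with fixed states and densities, with $Q$ their average mixing measure. Then $J\widehat L$ is a lower confidence bound for the actual number of mediators.

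### 2.3 Optimality at each distribution

The next two assumptions concern only the true distribution. They are not needed for validity, and the procedure does not use their constants.

**Assumption 2** (range). *$\mathbb P\{\min(p_{1j},p_{2j})\le\tau\}\le1/J$ for some $\tau\in(0,1/J]$. Write $D=\log(1/\tau)$.*

**Assumption 3.** *The interval $(\tau,1]$ can be cut into $K$ intervals so that $\sup f_Q\le4\inf f_Q+1/J$ on the interior of every product of two of them.*

**Proposition 1.**

(i) *Under Assumption 2, every mixture of $n_0$ products of nonincreasing densities satisfies Assumption 3 with $K\le Cn_0D$.*

(ii) *Let the p-values be two-sided, from independent unit-variance normal statistics whose pair of means has any distribution on $[-A,A]^2$, with $A\ge1$. Then Assumptions 2–3 hold with $K,D\le C(A^2+\log J)$.*

We can now state the main result.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and put $\Lambda=K^2D^2\log(J/\delta)$. There are nonrandom numbers $\underline\theta$ and $\overline\varphi(S)$, determined by $F$, $J$ and $\delta$, with the following properties.*

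(i) *With probability at least $1-\delta/J$,*
$$\underline\theta\le\widehat L\le\pi_{11},\qquad \mathrm{gFDR}(S)\le\widehat B(S)\le\overline\varphi(S)\quad\text{for all monotone }S .$$

(ii) *Every honest lower bound $L$ based on $m$ candidates satisfies*
$$\mathbb P_F(L>\underline\theta)\le\delta+C\sqrt{\Lambda m/J}.$$

(iii) *For every monotone $S$ and $\kappa\in(0,1]$, every honest upper bound $B$ for $\mathrm{gFDR}(S)$ based on $m$ candidates satisfies*
$$\mathbb P_F\{B<e^{-\kappa}\overline\varphi(S)\}\le\delta+C\kappa^{-1}\sqrt{\Lambda m/J}.$$

**Remark 2.** The competitor may be designed with full knowledge of $F$. For fixed $\delta$ and $n_0$, and $D=O(\log J)$, we have $\Lambda=O(\log^5J)$. A competitor with $o(J/\log^5J)$ candidates then exceeds $\underline\theta$ asymptotically no more often than it is allowed to exceed $\pi_{11}$ itself. Part (ii) loses nothing in the value of the bound. The theorem is nonasymptotic, so it covers all sparse and weak-signal regimes together.

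Theorem 2 rests on a deterministic fact. Call $f^\circ:\Omega\to[0,e^D]$ *$(K,D,\varepsilon)$-regular* if it is nonincreasing in each argument and $(0,1]$ can be cut into $K$ intervals with $\sup f^\circ\le4\inf f^\circ+\varepsilon^2$ on the interior of each product. Let $F^\circ$ be the measure with density $f^\circ$.

**Theorem 3** (transfer). *Let $\varepsilon>0$, $\kappa\in(0,1]$ and $D\ge\max\{1,\log(1/\varepsilon)\}$. Let $f^\circ$ be $(K,D,\varepsilon)$-regular. Suppose $Q,Q'\in\mathcal Q$ satisfy $d(F_Q,F^\circ)\le\varepsilon$ and $d(F_{Q'},F^\circ)\le\varepsilon$. Then there is $Q''\in\mathcal Q$ with*
$$d_H(F_Q,F_{Q''})\le CKD\varepsilon/\kappa ,$$
*and a coupling of $Q'$ with $Q''$ under which each coordinate changes by a factor in $[e^{-\kappa},e^\kappa]$ and a coordinate equal to 1 under $Q'$ remains 1. In particular, $\theta(Q'')\le\theta(Q')$.*

**Remark 3.** The law $F_{Q'}$ itself may be far from $F_Q$ in Hellinger distance, because rectangle probabilities miss fine structure. We build $Q''$ by starting from $Q$ and changing its mass near each node of a coarse grid to that of $Q'$. Added mass copies its first coordinate from mass removed in the same column, and its second coordinate from mass removed in the same row. The fine structure then cancels. Two coordinates can be assigned separately in this way, and this is where the number of links matters.

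### 2.4 Two links versus three

For the question of whether any mediator exists, Assumption 3 is unnecessary.

**Theorem 4.** *Under Assumptions 1–2, at least one of the following holds:*

(i) *$\mathbb P_F(\widehat L>0)\ge1-\delta/J$;*

(ii) *for every $m$, every level-$\delta$ test of $\pi_{11}=0$ based on $m$ candidates has power at most $\delta+CD^2\sqrt{m\log(J/\delta)/J}$ at $F$.*

Now extend Assumption 1 to three links, with a candidate null if any link is null. No analogue of Theorem 4 exists.

**Theorem 5.** *Fix $\delta$. For all large $J$ there is a finite family of three-link models, each satisfying the range condition with $\tau=J^{-2}$, such that the following hold as $J\to\infty$.*

(i) *Every level-$\delta$ test of the absence of mediators based on $J$ candidates has power at most $\delta+o(1)$ at some member.*

(ii) *For each member, some level-$\delta$ test based on $\lceil J^{15/16}\rceil$ candidates has power $1-o(1)$.*

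## 3 Gaussian Examples

We evaluate MMB analytically in two four-group models. The p-values are two-sided, the statistics are normal with unit variance, and every active link has mean $\mu>0$. The level $\delta$ is fixed.

The proportion estimators of [9], which follow Storey et al. [19], give
$$\hat\pi_{11}(\lambda)=1-\hat\pi_{00}-\hat\pi_{01}-\hat\pi_{10}=\frac1J\sum_{j=1}^J\frac{(\mathbf 1\{p_{1j}\le\lambda\}-\lambda)(\mathbf 1\{p_{2j}\le\lambda\}-\lambda)}{(1-\lambda)^2}.\tag{3}$$

**Example 1** (dense alternatives). Fix $\mu$ and four positive proportions. The part of $\pi_{11}$ that can be certified under Assumption 1 is $\theta=\pi_{11}(1-e^{-\mu^2/2})^2$.

**Proposition 2.** *In Example 1, there are constants $c,c'>0$, depending on the model and $\delta$, such that the following hold for large $J$.*

(i) *For every nonrandom $\lambda\in[0,1)$, the root mean squared error of $\hat\pi_{11}(\lambda)$ for $\theta$ is at least $cJ^{-1/3}$.*

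(ii) *With probability at least $1-\delta/J$, we have $0\le\theta-\widehat L\le c'J^{-2/5}(\log J)^{7/5}$.*

(iii) *Every honest lower bound based on $J$ candidates is at most $\theta-cJ^{-2/5}$ with probability at least $(1-\delta)/2$.*

Thus no sequence of thresholds $\lambda$ reaches the optimal exponent, and MMB does.

**Example 2** (sparse alternatives). Let $\pi_{11}=J^{-a}$ with $a\in(1/2,1)$, let $\pi_{01}=\pi_{10}=J^{-b}/4$ with $b\ge0$, and let $\mu=\sqrt{2s\log J}$ with $s>0$.

**Proposition 3.** *In Example 2, put $s^\star=\max(a-\tfrac12,\,2a-1-b)$. If $s>s^\star$, then $\widehat L/\pi_{11}\to1$ in probability. If $s<s^\star$, there is a sequence $\xi_J\to0$ such that every honest lower bound based on $J$ candidates has $\mathbb P(L>\xi_J\pi_{11})\le\delta+o(1)$.*

At $b=0$ this is the threshold found for a single p-value in [17]. Counting becomes easier as candidates with one active link become rarer.

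## 4 Discussion

MMB uses one confidence set, built from rectangle counts, to count mediators and to assess monotone rejection regions. Under Assumptions 1–3 with $K$ and $D$ of logarithmic size, knowing the distribution in advance is worth at most a logarithmic power in the number of candidates. We do not know the smallest possible power. We also do not know whether Assumption 3 can be removed from Theorem 2, as it is for testing in Theorem 4.

**Limitation.** The results require independent candidates, independent links and exactly uniform null p-values. The comparison is with bounds valid under Assumption 1, and a bound that relies on a parametric form may certify more. The factor $\log^5J$ is large at current study sizes. The linear program for $\widehat L$ has polynomial size but is not practical as written, and we make no computational claim for $\widehat B$. No numerical study is reported.

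## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

[2] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8(5):577–606, 2002.

[3] L. Birgé. Estimating a density under order restrictions: nonasymptotic minimax risk. *The Annals of Statistics*, 15(3):995–1012, 1987.

[4] J. Brennan, R. K. Vinayak, and K. Jamieson. Estimating the number and effect sizes of non-null hypotheses. In *International Conference on Machine Learning*, 2020.

[5] T. T. Cai, J. Jin, and M. G. Low. Estimation and confidence sets for sparse normal mixtures. *The Annals of Statistics*, 35(6):2421–2449, 2007.

[6] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. *arXiv:2502.05730*, 2025.

[7] J. Y. Dai, J. L. Stanford, and M. LeBlanc. A multiple-testing procedure for high-dimensional mediation hypotheses. *Journal of the American Statistical Association*, 117(537):198–213, 2022.

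[8] L. Deng, K. He, and X. Zhang. Joint mirror procedure: controlling false discovery rate for identifying simultaneous signals. *arXiv:2304.10866*, 2023.

[9] J. Ding and X. Zhu. AMDP: an adaptive detection procedure for false discovery rate control in high-dimensional mediation analysis. In *Advances in Neural Information Processing Systems*, 2023.

[10] D. L. Donoho. One-sided inference about functionals of a density. *The Annals of Statistics*, 16(4):1390–1420, 1988.

[11] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *The Annals of Statistics*, 19(2):633–667, 1991.

[12] Z. Gao and E. Roquain. On min-Storey estimators for multiple testing and conformal novelty detection. *arXiv:2603.17984*, 2026.

[13] C. Genovese and L. Wasserman. A stochastic process approach to false discovery control. *The Annals of Statistics*, 32(3):1035–1061, 2004.

[14] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

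[15] Y. Liu and X. Lin. A nearly minimax optimal method for testing a large number of composite null hypotheses. *arXiv:2612.05211*, 2026.

[16] Z. Liu, J. Shen, R. Barfield, J. Schwartz, A. A. Baccarelli, and X. Lin. Large-scale hypothesis testing for causal mediation effects with applications in genome-wide epigenetic studies. *Journal of the American Statistical Association*, 117(537):67–81, 2022.

[17] N. Meinshausen and J. Rice. Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *The Annals of Statistics*, 34(1):373–393, 2006.

[18] M. G. Pavlides and J. A. Wellner. Nonparametric estimation of multivariate scale mixtures of uniform densities. *Journal of Multivariate Analysis*, 107:71–89, 2012.

[19] J. D. Storey, J. E. Taylor, and D. Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *Journal of the Royal Statistical Society: Series B*, 66(1):187–205, 2004.

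[20] S. D. Zhao, T. T. Cai, and H. Li. Optimal detection of weak positive latent dependence between two sequences of multiple tests. *Journal of Multivariate Analysis*, 160:169–184, 2017.

# Appendix

## A Rounding to a grid

From here on, $i$ and $j$ index a grid. We write $(g\otimes g')(x,y)=g(x)g'(y)$. The symbol $\lesssim$ hides an absolute constant, except in B.7–B.8, where the constant may depend on the fixed model parameters and $\delta$.

Fix nodes $0=t_0<\dots<t_N=1$. Let $I_i=(t_{i-1},t_i]$, $h_i=|I_i|$ and $R_{ij}=I_i\times I_j$. Round $u\in I_i$ to $t_i$ with probability $t_i(u-t_{i-1})/(uh_i)\in(0,1]$, and otherwise to $t_{i-1}$. Nodes are fixed, and nothing is rounded to 0.

If $u^\flat$ is the result, then $\mathbb Ek_{u^\flat}$ and $k_u$ give the same mass to each grid interval. Indeed, both give mass $(u-t_{i-1})/u$ to $I_i$ and spread the rest uniformly over $(0,t_{i-1}]$.

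Rounding the two coordinates independently turns $P\in\mathcal Q$ into a measure $P^\flat$ with masses $P^\flat_{ij}$ at $(t_i,t_j)$. It satisfies
$$F_{P^\flat}(R_{ij})=F_P(R_{ij}),\qquad\theta(P^\flat)\le\theta(P).\tag{A.1}$$

For $P,P'\in\mathcal Q$, put $q_{ij}=(P')^\flat_{ij}-P^\flat_{ij}$ and $\Delta_{ij}=F_{P'}(R_{ij})-F_P(R_{ij})$. By (1) and (A.1),
$$\frac{\Delta_{ij}}{h_ih_j}=\sum_{i'\ge i,\;j'\ge j}\frac{q_{i'j'}}{t_{i'}t_{j'}}.$$
Taking differences, with terms of index $N+1$ omitted, gives
$$q_{ij}=t_j\Big(\frac{z_{ij}}{h_j}-\frac{z_{i,j+1}}{h_{j+1}}\Big),\qquad\text{where}\quad z_{ij}=t_i\Big(\frac{\Delta_{ij}}{h_i}-\frac{\Delta_{i+1,j}}{h_{i+1}}\Big).\tag{A.2}$$
This alternating sum over four cells is a local version of the signed count in [9].

## B Proofs

### B.1 Proof of Theorem 1

Let $Z$ be a sum of independent Bernoulli variables with mean $\nu$. Chernoff's bound, together with $x\log(x/\nu)-x+\nu\ge(\sqrt x-\sqrt\nu)^2$, gives $\mathbb P(|\sqrt Z-\sqrt\nu|>t)\le2e^{-t^2}$.

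Cut each axis into $J$ intervals of marginal $F$-probability $1/J$. At most $J^4$ rectangles are unions of the resulting cells. Take $t^2=\log(2J^5/\delta)$. With probability at least $1-\delta/J$, all of them satisfy $|\widehat F(R)^{1/2}-F(R)^{1/2}|\le t/\sqrt J$.

Any rectangle lies between two such rectangles, the inner one possibly empty, whose $F$-probabilities differ by at most $4/J$. Hence $d(\widehat F,F)\le(t+2)/\sqrt J=r$. Coverage follows from (2).

For the last claim, take as nodes 0, 1 and all observed coordinates. Any rectangle $R$ lies between rectangles $R^-$ and $R^+$ that have corners at nodes and contain the same observations as $R$. Here $R^-$ may be empty or degenerate. If $P\in\mathcal C$, then (A.1) places $F_{P^\flat}(R)$ between $F_P(R^-)$ and $F_P(R^+)$, so $P^\flat\in\mathcal C$.

Since $\theta(P^\flat)\le\theta(P)$, it suffices to minimize over measures on the nodes and to constrain only rectangles with corners at nodes. The constraints
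$$(\widehat F(R)^{1/2}-r)_+^2\le F_P(R)\le(\widehat F(R)^{1/2}+r)^2$$
are linear in $P$. ∎

### B.2 Proof of Theorem 3

#### B.2.1 A lifting lemma

Write $e_i=k_{t_i}$, $e_0=0$, and $b_i=\mathbf 1_{I_i}/h_i+e_{i-1}$. Direct calculation gives
$$e_i\le b_i,\qquad |e_i-e_{i-1}|=(h_i/t_i)\,b_i.\tag{A.3}$$
Let $\Delta^*_{ij}$ be the sum of $|\Delta_{i'j'}|$ over $|i'-i|\le1$ and $|j'-j|\le1$.

**Lemma 1.** *Suppose that*
$$\tfrac12\le h_{i+1}/h_i\le2,\qquad h_{i+1}\le t_i\qquad(1\le i<N).\tag{A.4}$$
*Let $\eta\in(0,1)$ be a node. Let both coordinates lie in $[\eta,t_{N-1}]\cup\{1\}$ under $P$, and in $[\eta,1]$ under $P'$. Put $\mathcal N_i=(t_{i-1},t_{i+1})\cap[\eta,1]$ for $i<N$, and $\mathcal N_N=\{1\}$.*

*Then there are measures $P''_{ij}$ of mass $(P')^\flat_{ij}$, concentrated on $\mathcal N_i\times\mathcal N_j$, whose sum $P''$ satisfies*
$$|f_{P''}-f_P|\lesssim\sum_{i,j}\Delta^*_{ij}\,b_i\otimes b_j.\tag{A.5}$$

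*Proof.* When $P^\flat_{ij}>0$, let $P_{ij}$ be the law of a draw from $P$ given that it is rounded to $(t_i,t_j)$. This law is concentrated on $\mathcal N_i\times\mathcal N_j$, and $P=\sum P^\flat_{ij}P_{ij}$.

**Step 1: matching within a column.** Fix $i$. By (A.2),
$$q_{ij}=z_{ij}+\frac{t_{j-1}z_{ij}}{h_j}-\frac{t_jz_{i,j+1}}{h_{j+1}} .$$
Consider a flow on the vertices $0,1,\dots,N$. For each $j\ge1$ it sends $z_{ij}$ from 0 to $j$, and for each $j\ge2$ it sends $t_{j-1}z_{ij}/h_j$ from $j-1$ to $j$. A negative amount travels in the opposite direction. The net inflow at each $j\ge1$ is $q_{ij}$.

By the flow decomposition theorem [1], a flow is a nonnegative combination of directed cycles and directed paths, each path running from a vertex of negative net inflow to one of positive net inflow. Let $\gamma_i(l,j)$ be the total weight of paths from $l$ to $j$. For $j\ge1$,
$$\sum_l\gamma_i(l,j)=q_{ij}^+,\qquad\sum_l\gamma_i(j,l)=q_{ij}^-.$$
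The triangle inequality along each path and (A.3) give the pointwise bound
$$\sum_{l,j}\gamma_i(l,j)|e_j-e_l|\le\sum_{j\ge1}|z_{ij}|\Big(e_j+\frac{t_{j-1}}{h_j}|e_j-e_{j-1}|\Big)\le2\sum_{j\ge1}|z_{ij}|b_j.\tag{A.6}$$

**Step 2: the construction.** Suppose $q_{ij}>0$. Choose $l$ with probability $\gamma_i(l,j)/q_{ij}$. If $l\ge1$, draw $U$ from the first marginal of $P_{il}$, which is defined because $q_{il}<0$. If $l=0$, set $U=t_i$. Independently, draw $V$ by the same construction in row $j$, with the coordinates exchanged. Let $\Pi_{ij}$ be the law of $(U,V)$.

If $q_{ij}<0$, put $\Pi_{ij}=P_{ij}$. Now define
$$P''_{ij}=P^\flat_{ij}P_{ij}+q_{ij}\Pi_{ij},$$
omitting terms with zero coefficient. Since $q_{ij}\ge-P^\flat_{ij}$, this is a nonnegative measure. It has the required mass and is concentrated on $\mathcal N_i\times\mathcal N_j$.

**Step 3: the error.** For $u\in\mathcal N_i$,
$$|k_u-e_i|\le\omega_i:=(h_ib_i+h_{i+1}b_{i+1})/t_i.\tag{A.7}$$
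To see this, first let $u>t_i$. Then $t_i|k_u-e_i|$ is at most $h_{i+1}/t_i$ on $(0,t_i]$ and at most 1 on $I_{i+1}$. If $u<t_i$, then $i\ge2$, and it is at most $h_i/t_{i-1}\le1$ on $(0,u]$ and equals 1 on $(u,t_i]$. In both cases it vanishes elsewhere.

We have $f_{P''}-f_P=\sum q_{ij}\int k_u\otimes k_v\,d\Pi_{ij}$. Substitute $k_u=e_i+(k_u-e_i)$ and $k_v=e_j+(k_v-e_j)$. This gives four sums.

The first is $\sum q_{ij}e_i\otimes e_j=\sum\Delta_{ij}\mathbf 1_{R_{ij}}/(h_ih_j)$. It satisfies the bound in (A.5).

The second is $\sum q_{ij}a_{ij}\otimes e_j$, where $a_{ij}=\int(k_u-e_i)\,d\Pi_{ij}$. Put $a_{i0}=0$. The construction gives $q_{ij}a_{ij}=\sum_l\gamma_i(l,j)a_{il}$ whenever $q_{ij}>0$. Hence the second sum equals
$$\sum_i\sum_{l,j}\gamma_i(l,j)\,a_{il}\otimes(e_j-e_l).$$
By (A.6), (A.7), (A.2) and (A.4), its absolute value is at most
$$2\sum_{i,j}|z_{ij}|\,\omega_i\otimes b_j\le4\sum_{i,j}(|\Delta_{ij}|+|\Delta_{i+1,j}|)\,(b_i+b_{i+1})\otimes b_j .$$

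The third sum is the same as the second with the coordinates exchanged.

The fourth is at most $\sum|q_{ij}|\,\omega_i\otimes\omega_j$ in absolute value. By (A.2) and (A.4), this is at most
$$4\sum_{i,j}\big(|\Delta_{ij}|+|\Delta_{i+1,j}|+|\Delta_{i,j+1}|+|\Delta_{i+1,j+1}|\big)\,(b_i+b_{i+1})\otimes(b_j+b_{j+1}).$$
Each of these bounds has the form (A.5). ∎

#### B.2.2 Completion of the proof

If $\varepsilon\ge1/10$, take $Q''=Q'$. So assume $\varepsilon<1/10$.

**Step 1: the grid.** Let $\eta$ be the largest power of two not exceeding $\varepsilon^2e^{-D}$. Then $\log(1/\eta)\lesssim D$. Call the $K+1$ endpoints in the definition of regularity *cut points*; they include 0 and 1.

Starting from $[0,1]$, halve a closed dyadic interval $I$ whenever $|I|>\eta$ and a cut point lies within distance $|I|$ of it. Call the final intervals *leaves*. Each cut point causes at most four splits at each length, so there are $O(KD)$ leaves. A leaf longer than $\eta$ contains no cut point. In particular, the first and last leaves have length $\eta$.

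Adjacent leaves have lengths within a factor of two. Otherwise some leaf $I$, with $|I|>\eta$, would touch a split interval of length at most $|I|/2$. A cut point would then lie within distance $|I|$ of $I$, and $I$ would have been split.

Cut each leaf into $\lceil2/\kappa\rceil$ equal parts to obtain the grid. Then $N\lesssim KD/\kappa$. A dyadic interval not containing 0 is no longer than its left endpoint. Therefore (A.4) holds, and
$$t_{i+1}/t_i\le e^{\kappa/2}\qquad\text{whenever }t_i\ge\eta.\tag{A.8}$$

Call a cell *thin* if one of its sides lies in a leaf of length at most $2\eta$. A thin cell $R$ has $F^\circ(R)\le2\eta e^D\le2\varepsilon^2$. Any other cell has eight neighbors, and the block of nine cells meets no line through a cut point. On this block, $w=f^\circ+\varepsilon^2$ varies by a factor of at most 4. Neighboring cells also have areas within a factor of 4.

**Step 2: trimming and lifting.** We have
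$$Q(u<\eta)\le F_Q(x\le\eta)\le(\sqrt{\eta e^D}+\varepsilon)^2\le4\varepsilon^2 ,$$
and likewise for $v$ and for $Q'$.

Let $P'$ be $Q'$ conditioned on $[\eta,1]^2$. Let $P$ be $Q$ conditioned on this set, with every coordinate in $(t_{N-1},1)$ then moved to 1. Since $\|k_u-k_1\|_1=2(1-u)$, these operations change each density by $O(\varepsilon^2)$ in $L^1$. Hence
$$d_H(F_P,F_Q)\lesssim\varepsilon,\qquad d(F_P,F^\circ)\lesssim\varepsilon,\qquad d(F_{P'},F^\circ)\lesssim\varepsilon.\tag{A.9}$$

Apply Lemma 1, and define $Q''$ by the following coupling. Draw a point from $Q'$. If it lies outside $[\eta,1]^2$, keep it. Otherwise round it to some $(t_i,t_j)$ and replace it by a draw from the normalized $P''_{ij}$.

By (A.8), each coordinate changes by a factor in $[e^{-\kappa},e^{\kappa}]$. A coordinate equal to 1 remains 1, because $\mathcal N_N=\{1\}$. Also $d_H(F_{Q''},F_{P''})\lesssim\varepsilon$. It remains to show that $d_H(F_P,F_{P''})\lesssim N\varepsilon$.

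**Step 3: bounding the density difference.** By (A.9), each cell $R$ satisfies $|\Delta_R|\lesssim\varepsilon\sqrt{F^\circ(R)}+\varepsilon^2$. Call $R$ *heavy* if $F^\circ(R)>2\varepsilon^2$. Heavy cells are not thin. Write $R'\sim R$ if $R'$ is $R$ or a neighbor of $R$, and set
$$g_1=\sum_{R\text{ heavy}}|\Delta_R|\sum_{R'\sim R}\frac{\mathbf 1_{R'}}{|R'|}.$$
Define $g_2$ in the same way from the remaining cells. Then $\int g_2\lesssim N^2\varepsilon^2$.

For heavy $R$ and $R'\sim R$, we have $|R'|\inf_{R'}w\ge F^\circ(R)/16$. At most nine terms of $g_1$ are nonzero at any point. Thus
$$\int\frac{g_1^2}{w}\lesssim\sum_{R\text{ heavy}}\frac{\Delta_R^2}{F^\circ(R)}\lesssim N^2\varepsilon^2 .$$

Let $(Tg)(x)=g(x)+\int_x^1g(s)\,ds/s$. This operator has norm at most 2 on $L^1$, by Fubini's theorem. It has norm at most 3 on $L^2$, since the integral term has norm at most 2 by Hardy's inequality [14].

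For $i\ge2$ we have $t_i\le2t_{i-1}$, and so $b_i\le2T(\mathbf 1_{I_i}/h_i)$ for all $i$. Hence (A.5) gives
$$|f_{P''}-f_P|\le G_1+G_2,\qquad G_l=C\,(T\otimes T)g_l .$$
Because $w$ is nonincreasing, $w^{-1/2}(T\otimes T)g_1\le(T\otimes T)(w^{-1/2}g_1)$. Therefore
$$\int G_1^2/w+\int G_2\lesssim N^2\varepsilon^2.\tag{A.10}$$

**Step 4: the Hellinger distance.** Let $E=\{f_P<w/16\}$. We use $(\sqrt x-\sqrt y)^2\le\min\{|x-y|,(x-y)^2/y\}$.

Where $G_2\ge G_1$, the Hellinger integrand is at most $2G_2$. Elsewhere it is at most $64G_1^2/w$ off $E$, and at most $2G_1\le w+G_1^2/w$ on $E$. So, by (A.10),
$$d_H^2(F_P,F_{P''})\lesssim N^2\varepsilon^2+W(E),$$
where $W$ is the measure with density $w$.

It suffices to show that $W(R)\lesssim\varepsilon^2$ for every cell $R$ that meets $E$. This is clear for thin cells. Otherwise take $p\in R\cap E$, and let $R'$ be the upper right neighbor of $R$. On $R'$,
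$$f_P\le f_P(p)<w(p)/16\le w/4 .$$
Together with (A.9), this gives
$$\sqrt{W(R')}\le\sqrt{F_P(R')}+C\varepsilon\le\tfrac12\sqrt{W(R')}+C\varepsilon .$$
Hence $W(R)\le16W(R')\lesssim\varepsilon^2$. ∎

### B.3 Proof of Theorem 2

Define
$$\mathcal K=\{Q'\in\mathcal Q:d(F,F_{Q'})\le2r\},\qquad\underline\theta=\inf_{\mathcal K}\theta,\qquad\overline\varphi(S)=\sup_{\mathcal K}\varphi_S .$$
On the event $Q\in\mathcal C$ we have $\mathcal C\subset\mathcal K$. With Theorem 1, this proves (i).

Let $f^\circ(x,y)=\lim_{s\downarrow\tau}f_Q(x\vee s,y\vee s)$. Then $f^\circ\le f_Q$, the two agree on $(\tau,1]^2$, and $f^\circ\le\tau^{-2}$. Assumption 2 gives $d(F,F^\circ)\le J^{-1/2}\le r$. Assumption 3 shows that $f^\circ$ is $(K+1,2D,3r)$-regular. So Theorem 3 applies to every $Q'\in\mathcal K$ with $\varepsilon=3r$.

Use it with $\kappa/4$ in place of $\kappa$. The laws of $m$ candidates under $Q$ and $Q''$ then differ in total variation by at most
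$$\sqrt m\,d_H(F,F_{Q''})\le C\kappa^{-1}\sqrt{\Lambda m/J}.\tag{A.11}$$

For (ii), take $\kappa=1$. In the model defined by $Q''$, the proportion of mediators is $\theta(Q'')\le\theta(Q')$. Honesty and (A.11) give
$$\mathbb P_F\{L>\theta(Q')\}\le\delta+C\sqrt{\Lambda m/J}.$$
Now let $\theta(Q')\downarrow\underline\theta$.

For (iii), note that $k_{u,v}(S)$ is nonincreasing in $u$ and $v$ when $S$ is monotone, while $uv\,k_{u,v}(S)$ is nondecreasing. So the coupling changes $k_{u,v}(S)$ by a factor of at most $e^{\kappa/2}$ in either direction. It also maps null points to null points. Hence $\varphi_S(Q'')\ge e^{-\kappa}\varphi_S(Q')$. Apply honesty and (A.11), and let $\varphi_S(Q')\uparrow\overline\varphi(S)$. ∎

### B.4 Proof of Proposition 1

(i) On $(\tau,1]$, each of the $2n_0$ link densities is at most $1/\tau$. Cut wherever one of them crosses a level $2^l\tau/J$, for $l=0,1,\dots$. This makes $O(n_0D)$ intervals.

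Inside an interval, each density either varies by a factor of at most 2 or is at most $\tau/J$. So inside a product of intervals, each product density either varies by a factor of at most 4 or is at most $1/J$. Averaging over the components gives Assumption 3.

(ii) A link with mean $\mu$ has p-value density $e^{-\mu^2/2}\cosh(\mu z)$, where $z=\Phi^{-1}(1-p/2)$. Its logarithm is $A$-Lipschitz in $z$.

Let $\tau$ be the p-value of $z_0=A+2\sqrt{\log J}$. Gaussian tail bounds give Assumption 2 with $D\lesssim z_0^2$. Cut $[0,z_0]$ into at most $2Az_0+1$ pieces of length at most $1/(2A)$. On each product of pieces, every component varies by a factor of at most $e<4$, and hence so does the mixture. ∎

### B.5 Proof of Theorem 4

Suppose that $\mathcal K$ contains no $Q'$ with $\theta(Q')=0$. On the event $Q\in\mathcal C$, the minimum defining $\widehat L$ is attained in $\mathcal K$. So (i) holds.

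Otherwise take such a $Q'$. Its density is $g_1(x)+g_2(y)$, where $g_1,g_2$ are nonnegative and nonincreasing, with total integral 1. Let $f^\circ=g_1(x\vee\tau)+g_2(y\vee\tau)\le1/\tau$. Then
$$\|f_{Q'}-f^\circ\|_1\le F_{Q'}(x\le\tau)+F_{Q'}(y\le\tau)\le2(J^{-1/2}+2r)^2\le18r^2 .$$
Hence both $F$ and $F_{Q'}$ are within $7r$ of $F^\circ$ in the distance $d$.

Cut wherever $g_1(\cdot\vee\tau)$ or $g_2(\cdot\vee\tau)$ crosses a level $2^l/(2J)$, for $l\ge0$. This shows that $f^\circ$ is $(K',D,7r)$-regular with $K'\lesssim D$. Theorem 3 gives $Q''$ with $\theta(Q'')=0$ and $d_H(F,F_{Q''})\lesssim D^2r$. Statement (ii) follows as in (A.11). ∎

### B.6 Proof of Theorem 5

Let $N=\lfloor J^{1/6}\rfloor$, $s=\lfloor N^{2/5}\rfloor$, $h=1/(N+1)$ and $\rho=1/(Jh^2)$. For $1\le i\le N$, let $R_i=(0,ih]\times(0,(N+1-i)h]$, and let $C_i$ be its upper right $h\times h$ cell. The cell $C_i$ meets no other $R_{i'}$.

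Let $g$ be the average of the uniform densities on $(0,ih]\times(0,(N-i)h]$, for $1\le i<N$. It vanishes on each $C_i$ and is at least $1/N$ on the rest of $\bigcup R_i$. Let $\sigma=k_{1/2}-1$, which takes the values $\pm1$. For each $A\subset\{1,\dots,N\}$ of size $s$, define
$$f_0(x,y,z)=\Big(1-\rho\sum_i|R_i|\Big)g(x,y)+\rho\sum_i\mathbf 1_{R_i}(x,y),\qquad f_A=f_0+\rho\,\sigma(z)\sum_{i\in A}\mathbf 1_{R_i}(x,y).$$
Since $\rho N\to0$, these are mixtures of products of nonincreasing densities for large $J$. The model $f_0$ has no mediators. Also $f_A\le J^{1/2}$ for large $J$, which gives the range condition.

(i) We use the standard second-moment method, as in [2]. Integrating separately over the cells $C_i$ and their complement gives
$$\int\frac{f_Af_{A'}}{f_0}\le1+\frac{|A\cap A'|}{J}+2N\rho^2s^2 .$$
Here $JN\rho^2s^2\to0$. For independent uniform $A$ and $A'$,
$$\mathbb Ee^{|A\cap A'|}=\mathbb E\sum_{B\subset A}(e-1)^{|B|}\mathbf 1\{B\subset A'\}\le\{1+(e-1)s/N\}^s\to1 .$$
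So the average over $A$ of the laws of $J$ candidates has chi-squared divergence $o(1)$ from the law under $f_0$. The average power of any level-$\delta$ test is therefore at most $\delta+o(1)$.

(ii) Let
$$\psi=\sigma(z)\,\mathbf 1\Big\{(x,y)\in\bigcup_{i\in A}C_i\Big\}-\mathbf 1\{x>Nh\}-\mathbf 1\{y>Nh\}\ \ge-2 .$$
Every null candidate has $\mathbb E\psi\le0$. If the third link is null, the first term has mean zero. If the first link is null, that term has mean at most $h=\mathbb P(x>Nh)$, because each row contains at most one $C_i$. The second link is symmetric.

By Markov's inequality, rejecting when the product of $1+\psi/2$ over $m$ candidates reaches $1/\delta$ is a level-$\delta$ test. Under $f_A$, this product equals $(3/2)^Z$ with $Z\sim\mathrm{Bin}(m,s/J)$. For $m=\lceil J^{15/16}\rceil$, the mean of $Z$ has order $J^{1/15-1/16}\to\infty$. So the power tends to one. ∎

### B.7 Proof of Proposition 2

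Let $g$ be the p-value density of an active link, and let $\nu$ be its mixing measure. Then $\nu(\{1\})=g(1)=e^{-\mu^2/2}$, and $d\nu=-ug'(u)\,du$ on $(0,1)$. The formula for $g$ in B.4 gives $\nu((1-h,1))\asymp h^2$ for $0<h\le1$.

For any $Q'\in\mathcal Q$, the mean of (3) under $F_{Q'}$ is
$$T_\lambda(Q')=\int\Psi(u)\Psi(v)\,dQ'\le\theta(Q'),\qquad\Psi(u)=1-\frac{(u-\lambda)_+}{u(1-\lambda)}.\tag{A.12}$$
The inequality holds because $0\le\Psi\le1$ and $\Psi(1)=0$.

(i) Put $h=1-\lambda$. Since $\Psi\le1/2$ on $(1-h/2,1)$, the absolute bias is at least of order $h^2$. The event that both p-values exceed $\lambda$ shows that the variance is at least $(\pi_{00}\lambda^4h^{-2}-1)/J$. Use the first bound when $h\ge J^{-1/6}$ and the second otherwise.

(ii) Use the grid $t_i=1-2^{-i}$ for $i<N=\lceil\log_2J\rceil+1$. Then $\theta(Q)-\theta(Q^\flat)\lesssim J^{-2}$, and $Q^\flat_{ij}\lesssim4^{-i-j}$ for $i,j<N$. Every cell has $F(R_{ij})\lesssim h_ih_j$.

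For $Q'\in\mathcal K$, (A.2) gives $|q_{ij}|\lesssim r2^{l/2}+r^22^l$, where $l=i+j$. By (A.1) and $q_{ij}\ge-Q^\flat_{ij}$,
$$\theta(Q)-\theta(Q')\lesssim J^{-2}+\sum_{l\ge2}l\,\min\{4^{-l},\;r2^{l/2}+r^22^l\}\lesssim r^{4/5}\log(1/r).$$
The last step splits the sum at $2^l=r^{-2/5}$. On the event $Q\in\mathcal C$ we have $\mathcal C\subset\mathcal K$, which proves (ii).

(iii) Among the mediators, move every first coordinate in $(1-h,1)$ to 1, with $h\le1/2$. This lowers $\theta$ by an amount of order $h^2$. It changes their first link density by $O(h^2)$ on $(1-h,1]$ and by $O(h^3)$ elsewhere.

Since $g\ge g(1)>0$, the squared Hellinger distance between the two models is $O(h^5)$. Take $h$ to be a small multiple of $J^{-1/5}$, so that the total variation distance for $J$ candidates is at most $(1-\delta)/2$. Honesty in the modified model gives the claim. ∎

### B.8 Proof of Proposition 3

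Suppose $s>s^\star$. Let $\lambda$ be the p-value of $\mu-\log\log J$. Then $\lambda=J^{-s+o(1)}$ and $T_\lambda(Q)\sim\pi_{11}$.

The functional $T_\lambda$ combines four rectangle probabilities. The square $(0,\lambda]^2$ has weight 1, and the other weights are $O(\lambda)$. So, for $Q'\in\mathcal K$,
$$|T_\lambda(Q')-T_\lambda(Q)|\lesssim r^2+r\,(\lambda^2+J^{-b}\lambda+\pi_{11})^{1/2}=o(\pi_{11}).$$
By (A.12), $\underline\theta\ge(1-o(1))\pi_{11}$. Hence $\widehat L/\pi_{11}\to1$ in probability.

Now suppose $s<s^\star$. Let $\lambda$ be the p-value of $\mu+\log\log J$. Then $g(\lambda)=J^{s+o(1)}$ and $\nu((0,\lambda))\le\int_0^\lambda g\to0$.

Delete from $Q$ the restriction of $\pi_{11}\,\nu\otimes\nu$ to $[\lambda,1]^2$, and renormalize. The resulting $Q''$ has $\theta(Q'')=o(\pi_{11})$. The deleted density is $\tilde f=\pi_{11}\,g(x\vee\lambda)\,g(y\vee\lambda)$.

Renormalizing at most doubles the Hellinger distance. Moreover, $f_Q\ge\max\{\pi_{00},\pi_{10}g(x)\}$. Therefore
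$$d_H^2(F,F_{Q''})\le4\int\frac{\tilde f^2}{f_Q}\lesssim\pi_{11}^2\min\{g(\lambda)^2,\;J^bg(\lambda)\}=o(1/J).$$
Honesty under $Q''$ gives the claim, with $\xi_J=\theta(Q'')/\pi_{11}$. ∎
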